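\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\begin{document}

\title{Asymptotically Tight Bounds on the Stability of Work-Conserving Scheduling in Collision-Free Wireless Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adversarial routing in collision-free wireless networks where paths have at most $d\ge2$ links and link rates vary in $[\gamma,1]$, with $\gamma>0$. Nodes may follow arbitrary \emph{work-conserving} policies, meaning that in each slot a node sends at least $\gamma$ units of data or all the data it holds. For $\gamma=1$, a theorem of Cholvi and Kowalski gives stability at injection rates $r<1/d$.

We show that the critical rate, below which every finite network is stable for all such policies and every burstiness, is $\gamma\pi/(2d)+O(\gamma/d^2)$. More precisely, let $\Lambda=1/(2\sin\frac{\pi}{4d-2})$. For $r<\gamma/(\Lambda+1)$ every network is stable, and we give an explicit latency bound that depends on its size. For $r>\gamma/\Lambda$ some finite network is unstable, for a suitable policy and burstiness. For $d=2$ the critical rate is exactly $\gamma(\sqrt5-1)/2$. The same thresholds, with $\gamma=1$, hold in the standard wireline model.
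\end{abstract}

\section{Introduction}

This paper concerns multihop wireless networks in which an adversary injects data, chooses its paths and controls the quality of the channels. Such a network is \emph{stable} if backlogs and waiting times remain bounded, and its \emph{latency} is the longest time that data needs to reach its destination. We ask which injection rates $r$ guarantee stability when we know only that the nodes are work-conserving and that no path has more than $d$ links.

Adversarial queuing was introduced for wireline networks by Borodin et al.~\cite{BKRSW} and developed by Andrews et al.~\cite{AAFLLK}. Lotker et al.~\cite{LPR} proved that all work-conserving policies are stable for $r\le 1/(d+1)$. They also observed that, by the low-rate instability examples of~\cite{BKRSW}, this is optimal up to a constant factor. Echag\"ue et al.~\cite{ECF} obtained the condition $r<1/d$, and Koukopoulos et al.~\cite{KMS} gave thresholds of this kind for links with varying capacities. Cholvi and Kowalski~\cite{CK} carried the condition $r<1/d$ over to a version of the wireless model of Andrews and Zhang~\cite{AZ}. Their latency bound is $db\Delta/(1-rd)$, where $b$ is the burstiness and $\Delta$ the maximum degree. Later work has treated particular wireless protocols~\cite{LJA,CGJK} and conditions tailored to a given network~\cite{Bou}. To our knowledge, $1/d$ has remained the best bound valid for all networks and all work-conserving policies, even in the wireline model.

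For FIFO, Charny and Le~Boudec~\cite{CL} and Bennett et al.~\cite{BBCCL} showed that when $r>1/(d-1)$ any given delay is exceeded in a suitable network. On this basis the bound $1/d$ is called asymptotically optimal in~\cite{CK}. However, those networks grow with the delay to be exceeded. They rule out latency bounds that are independent of the network, but they do not show that any one network is unstable.

Our main result is that, with unit link rates, the stability threshold is $\pi/(2d)+O(1/d^2)$. When link rates vary in $[\gamma,1]$, this expression is multiplied by $\gamma$. Here work-conserving means that a node sends at least $\gamma$ units per slot unless it runs out of data. At unit rates we improve on $1/d$ for every $d\ge2$, and we find the exact threshold for $d=2$. Our unstable examples use a purpose-built policy and a burstiness that depends on the network.

As in~\cite{LPR,ECF,CK}, we count the data served in a busy period. Those proofs use only the age of the oldest data, whereas we use the ages of all of it. This leads to the discrete Wirtinger inequality of Fan, Taussky and Todd~\cite{FTT}. The matching construction rests on Archimedes' theorem that each coordinate of a uniform point on the sphere is uniformly distributed (see~\cite{PW} for its use in constructing distributions with uniform marginals).

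Section~\ref{sec:model} describes the model. Section~\ref{sec:stab} proves the stability and latency bounds, and Section~\ref{sec:tight} constructs the unstable networks.

\section{The model}
\label{sec:model}

We follow~\cite{CK}, making the assumption on service explicit. The network is an undirected graph with $n$ nodes and maximum degree $\Delta$, and is initially empty. Time is divided into slots $1,2,\dots$, and there are no collisions. In slot $t$, node $i$ may choose one neighbor $j$ and send it up to $r_{ij}(t)$ units of data. Data injected at or received by a node in one slot can be sent from the next slot on. Data may be split, into finitely many pieces per slot.

\emph{The adversary.} The adversary chooses the rates $r_{ij}(t)\in[\gamma,1]$ of the links, where $\gamma\in(0,1]$ is fixed. It also injects data and assigns to it a path of at most $d$ links, none of them repeated. Let $I_{ij}(t)$ be the amount injected in slot $t$ whose path uses the link from $i$ to $j$. For $b\ge1$ and $0<r<1$, a \emph{$(b,r)$-adversary} is one for which there are $x_{ij}(t)\ge0$, with $\sum_jx_{ij}(t)=1$ for all $i,t$, such that
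\begin{equation}
\label{eq:adm}
\sum_{t\in T}I_{ij}(t)\le r\sum_{t\in T}r_{ij}(t)x_{ij}(t)+b
\end{equation}
for every link and every interval $T$ of slots.

\emph{The policies.} Each node may have its own policy. A policy is \emph{work-conserving} if it satisfies the following condition.
\begin{quote}
(W) In each slot the node sends at least $\gamma$ units of data, or all the data it held at the start of the slot.
\end{quote}
When data travels in packets of size $\gamma$, (W) says exactly that a node holding data is never idle. Our stability results also hold if a node may share a slot among several neighbors, and then (W) holds for fluid data under any policy that never idles.

Some assumption of this kind is necessary. Rates in $[0,1]$ are allowed in~\cite{CK}, but then the adversary could shut down all links forever. The proof given there counts one unit of service for each slot of waiting, which is (W) with $\gamma=1$. Theorem~\ref{th:unstable} shows that the dependence of our thresholds on $\gamma$ cannot be avoided.

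\emph{Stability.} An execution is \emph{stable} if its latency is finite. By~\eqref{eq:adm}, its backlog is then bounded as well. The \emph{critical rate} $r^*(d,\gamma)$ is the supremum of the rates $r$ for which all executions are stable, for all networks, all work-conserving policies and all $b$.

\section{Stability and Latency under Work-Conserving Policies}
\label{sec:stab}

For $d\ge2$ and $1\le p<\infty$, let $\Lambda_p$ be the least constant such that
\begin{equation}
\label{eq:norm}
\sum_{k=1}^{d-1}(w_1+\dots+w_k)^p\le\Lambda_p^p\sum_{k=1}^{d-1}w_k^p
\qquad\text{for all }w_1,\dots,w_{d-1}\ge0 .
\end{equation}
Throughout the paper we write
\[
\alpha=\frac{\pi}{2d-1},\qquad \Lambda=\frac1{2\sin(\alpha/2)} .
\]

\begin{theorem}
\label{th:main}
Let $d\ge2$ and $1\le p<\infty$, and suppose that $\delta=1-(\Lambda_p+1)r/\gamma$ is positive. Then every network with link rates in $[\gamma,1]$ whose nodes satisfy (W) is stable against every $(b,r)$-adversary, and its latency is at most
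\[
120\,\frac{d\,b\Delta}{\gamma\delta}\Big(\frac{54n}{\delta}\Big)^{1/p}.
\]
Moreover, $\Lambda_2=\Lambda$ and $d/2\le\Lambda_p\le d-1$. In particular, stability holds whenever $r<\gamma/(\Lambda+1)$.
\end{theorem}

If $r<\gamma/d$, letting $p\to\infty$ gives latency at most $120\,db\Delta/(\gamma-rd)$. So the theorem contains the latency bound of~\cite{CK} up to a constant factor.

\begin{IEEEproof}
After some preparation, the proof has three parts, which deal with one busy period, one path and the whole network.

We measure data in multiples of $\gamma$, and put
\[
\rho=r/\gamma<1,\qquad \beta=b\Delta/\gamma\ge1,\qquad \kappa=\rho/(1-\rho).
\]
A \emph{visit} is the stay of a piece of data at a node before it crosses one link of its path. The size of the visit is the size of the piece. Summing~\eqref{eq:adm} over the neighbors of a node gives the following property.
\begin{quote}
(A) The visits to a given node made by data injected in any $t$ consecutive slots have total size at most $\rho t+\beta$.
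\end{quote}

\emph{Remark 1:} We use only (A) and (W). Both remain true if, after an arbitrary slot, injections stop and every node sends all that it holds in each slot. Since our bound does not depend on that slot, we may assume that there are finitely many pieces and that all are delivered. By cutting them in advance, we may also assume that no piece is split on its way.

\emph{Remark 2:} Every sum over visits is weighted by size. We write $\sum'$ for a sum restricted to visits that are not the last visit of their piece.

For a visit, let $s$ be the slot in which its piece was injected, and let $a$ and $f$ be the slots in which the piece arrives at and leaves the node. Thus $s\le a<f$. The \emph{wait} of the visit is $w=f-a$. Its \emph{age} is $y=a-s$, which is the sum of the earlier waits of the piece.

Call a slot \emph{clearing} for a node if in it the node sends all the data (possibly none) that it held at the start. We count slot $0$ as clearing. A \emph{busy period} consists of the slots after one clearing slot, up to and including the next one. Its visits are those that leave the node during it.

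When we consider a single busy period, we renumber time so that its slots are $1,\dots,L$. We write $\mu\{\cdot\}$ for the total size of its visits that have a given property, and $M$ for the size of all of them. Since slot $0$ is clearing, these visits have $a\ge0$. Hence
\begin{equation}
\label{eq:basic}
w\le f\le L,\qquad w\le f-s,\qquad y\ge(-s)^+,\qquad s\le L-1,
\end{equation}
where $x^+=\max(x,0)$. By (W), at least one unit leaves in each of the slots $1,\dots,L-1$. Hence
\begin{equation}
\label{eq:service}
M\ge L-1,\qquad \mu\{f\le x\}\ge\min(\lfloor x\rfloor,M)\quad\text{for }x\ge0 .
\end{equation}

Part~(1): Let $B=(\beta+2)/(1-\rho)$. We claim that in every busy period
\begin{equation}
\label{eq:period}
\sum w^p\le\sum(B+\kappa y)^p .
\end{equation}
Assign to each visit the number
\[
z=\begin{cases}s&\text{if }s>B,\\ B+\kappa(-s)^+&\text{if }s\le B.\end{cases}
\]
Then $z\ge B$. For $x\ge B$, a visit with $z\le x$ has $-(x-B)/\kappa\le s\le x$. So (A) gives
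\[
\mu\{z\le x\}\le\rho\Big(x+\frac{x-B}{\kappa}+1\Big)+\beta=x-(1-\rho)B+\rho+\beta\le x-1 .
\]
With~\eqref{eq:service}, this shows that $\mu\{z\le x\}\le\mu\{f\le x\}$ for all $x\ge0$. Therefore $\sum f^p\le\sum z^p$.

If $s>B$, then $f^p\ge(w+s)^p\ge w^p+z^p$. If $s\le B$, then $f^p\ge w^p$ and $z\le B+\kappa y$. Cancelling the terms $z^p$ with $s>B$, we get $\sum w^p\le\sum_{s\le B}z^p$, and~\eqref{eq:period} follows.

Part~(2): The first visit of a piece has age $0$, and the later ages are the partial sums of its waits. So~\eqref{eq:norm}, padded with zeros if the path is short, shows that over the visits of one piece
\begin{equation}
\label{eq:path}
\sum y^p\le\Lambda_p^p\,{\sum}'w^p .
\end{equation}

We now verify the statements about $\Lambda_p$. The vector of partial sums is a sum of $d-1$ truncated shifts of $(w_k)$, so $\Lambda_p\le d-1$. Taking all $w_k=1$ and using the power mean inequality gives $\Lambda_p\ge d/2$.

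The identity $\Lambda_2=\Lambda$ is the inequality of~\cite{FTT}, and we recall its proof. As a function of the partial sums, $\sum w_k^2$ is the quadratic form of the tridiagonal matrix with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Since $\sin d\alpha=\sin(d-1)\alpha$, the vector $(\sin k\alpha)_{k=1}^{d-1}$ is an eigenvector with eigenvalue $2-2\cos\alpha=\Lambda^{-2}$. It is positive, so by the Perron--Frobenius theorem this is the least eigenvalue. It is increasing, so it corresponds to nonnegative $w_k$.

Part~(3): If we simply added~\eqref{eq:period} over all busy periods, the terms $B$ would accumulate over time. We avoid this by discounting data injected far from the longest busy period. We state this step separately because it is used again below.

\begin{fact}
\label{f:global}
Let $\rho\le2/3$, $\rho\Lambda_p\le1$, $K\ge\beta+1$ and $0<\varepsilon\le1$. Suppose that every busy period satisfies
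\begin{equation}
\label{eq:hyp}
{\sum}'w^p\le\sum\big(K+(1-\varepsilon)y/\Lambda_p\big)^p .
\end{equation}
Then the latency is at most $40\,d\,(K/\varepsilon)(54n/\varepsilon)^{1/p}$.
\end{fact}

To prove this, take a longest busy period over all nodes. Let $L$ be its length and $\tau$ the slot preceding it. Every wait is at most $L$, so the latency is at most $dL$. We may therefore assume that $L>12K$.

Let $\eta=p\varepsilon/(2dL)$, and give a piece injected in slot $s$ the weight $\omega=e^{-\eta|s-\tau|}$. For a nonnegative function $g$ of the visits, put $\|g\|=(\sum\omega g^p)^{1/p}$, where the sum is over all visits in the network.

All ages are at most $(d-1)L$. By~\eqref{eq:basic}, the injection slots of the visits of any one busy period differ by at most $dL$. Their weights thus differ by a factor of at most $e^{p\varepsilon/2}$. We apply~\eqref{eq:path} to each piece, then~\eqref{eq:hyp} to each busy period, and then Minkowski's inequality:
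\[
\|y\|\le\Lambda_p\Big({\sum}'\omega w^p\Big)^{1/p}
\le e^{\varepsilon/2}\big(\Lambda_pK\|1\|+(1-\varepsilon)\|y\|\big).
\]
Since $e^{-\varepsilon/2}\ge1-\varepsilon/2$, it follows that
\begin{equation}
\label{eq:upper}
\|y\|\le\frac{2\Lambda_pK}{\varepsilon}\|1\| .
\end{equation}

Pieces with $\omega>v$ are injected within at most $1+2\ln(1/v)/\eta$ consecutive slots. Using (A) at each node, together with $\rho d\le2\rho\Lambda_p\le2$, we obtain
\begin{equation}
\label{eq:mass}
\|1\|^p\le n\int_0^1\Big(\rho+\beta+\frac{2\rho}{\eta}\ln\frac1v\Big)dv
=n\Big(\rho+\beta+\frac{4\rho dL}{p\varepsilon}\Big)\le\frac{9nL}{\varepsilon}.
\end{equation}

On the other hand, the longest busy period contains much old data. By~\eqref{eq:basic} and (A), it satisfies $\mu\{y\le x\}\le\rho(x+L)+\beta$. With $x=L/(12\rho)$, this gives
\[
\mu\{y>x\}\ge L-1-\frac L{12}-\frac{2L}3-\beta\ge\frac L6 .
\]
These visits have weight at least $e^{-p/2}$, so $\|y\|\ge e^{-1/2}\frac{L}{12\rho}(L/6)^{1/p}$. Combining this with~\eqref{eq:upper} and~\eqref{eq:mass} yields
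\[
L\le24\,e^{1/2}\rho\Lambda_p\frac K\varepsilon\Big(\frac{54n}\varepsilon\Big)^{1/p}
\le40\,\frac K\varepsilon\Big(\frac{54n}\varepsilon\Big)^{1/p},
\]
which proves Fact~\ref{f:global}.

Finally, $\delta>0$ implies $\rho<1/2$ and $\rho\Lambda_p<1$. By~\eqref{eq:period}, Fact~\ref{f:global} applies with $K=B$ and $\varepsilon=1-\kappa\Lambda_p=\delta/(1-\rho)$. Since $\varepsilon\ge\delta$ and $K/\varepsilon=(\beta+2)/\delta\le3\beta/\delta$, the theorem follows.
\end{IEEEproof}

For $d=2$, Theorem~\ref{th:main} gives only $r<\gamma/2$. In this case we can do better, because the last wait of a piece does not appear in~\eqref{eq:hyp}.

\begin{theorem}
\label{th:two}
Let $d=2$ and $\rho=r/\gamma<(\sqrt5-1)/2$. Then every network with link rates in $[\gamma,1]$ whose nodes satisfy (W) is stable against every $(b,r)$-adversary. Its latency is $O\big(nb\Delta/(\gamma(1-\rho-\rho^2)^2)\big)$.
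\end{theorem}

\begin{IEEEproof}
We keep the notation above. Now $\Lambda_1=1$, $\rho<2/3$ and $\kappa<2$. We show that every busy period satisfies
\begin{equation}
\label{eq:two}
{\sum}'w\le(4\beta+4)M+\kappa\rho\sum y .
\end{equation}
The theorem then follows from Fact~\ref{f:global} with $p=1$, $K=4\beta+4$ and $\varepsilon=1-\kappa\rho\ge1-\rho-\rho^2>0$.

If $L=1$, all waits equal $1$ and~\eqref{eq:two} is clear. So let $L\ge2$, in which case $L\le2M$. Put $m=\mu\{s<0\}$. A visit counted in $\sum'$ is the first visit of its piece, so it has $s=a\ge0$. Therefore
\[
{\sum}'w\le\sum_{t=1}^L\mu\{0\le s<t\le f\}.
\]
By (A), $\mu\{0\le s<t\}\le\rho t+\beta$. By~\eqref{eq:service}, at least $(t-1-m)^+$ of this amount leaves before slot $t$. So the $t$th term is at most $\beta+1+g(t)$, where $g(t)=(\rho t-(t-m)^+)^+$. The function $g$ is $1$-Lipschitz, and its graph is a triangle with base $m/(1-\rho)$ and height $\rho m$. Hence
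\[
{\sum}'w\le\kappa m^2/2+(\beta+2)L .
\]
Also, $\mu\{-x\le s<0\}\le\rho x+\beta$ by (A). Since $y\ge-s$, we have
\[
\sum y\ge\int_0^\infty(m-\beta-\rho x)^+dx\ge\frac{m^2-2\beta m}{2\rho}.
\]
Thus $\sum'w\le\kappa\rho\sum y+\kappa\beta m+(\beta+2)L$, which implies~\eqref{eq:two}.
\end{IEEEproof}

\section{Tightness of the stability bounds}
\label{sec:tight}

\begin{theorem}
\label{th:unstable}
Let $\sigma=1/\Lambda$ if $d\ge3$, and $\sigma=(\sqrt5-1)/2$ if $d=2$. For every $r\in(\gamma\sigma,1)$ there are a finite network, work-conserving policies, a number $b$ and a $(b,r)$-adversary for which backlog and latency are unbounded. The adversary uses packets of size $\gamma$, link rates in $\{\gamma,1\}$, and simple paths of at most $d$ links.
\end{theorem}

The proof takes the next three subsections. We first describe a pattern of busy periods that sustains itself. We then round it to integers and run it on a growing time scale.

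\subsection{Description of the timing pattern}

An \emph{itinerary} is a real sequence $u=(u_0,\dots,u_h)$ with $1\le h\le d$ and
\[
u_0\le0\le u_1\le\dots\le u_h .
\]
For $1\le k\le h$, its $k$th hop has \emph{start} $u_{k-1}$ and \emph{position} $u_k-u_{k-1}$. The itinerary describes a packet injected at time $0$ whose $k$th node becomes busy at time $u_{k-1}$ and sends the packet at time $u_k$.

A finite measure on itineraries induces a measure of starts and a measure of positions, each obtained by adding over all hops. We call it a \emph{$\sigma$-pattern} if
\begin{description}
\item[P.1] the measure of positions is Lebesgue measure on an interval $[0,A]$, with $A>0$;
\item[P.2] the measure of starts has density at most $\sigma$.
\end{description}
Condition P.1 will keep the nodes busy, and P.2 will bound the injection rate.

\begin{fact}
\label{f:pattern}
For $\sigma$ as in Theorem~\ref{th:unstable}, a $\sigma$-pattern exists.
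\end{fact}

\begin{IEEEproof}
Let $d\ge3$, and consider the measure
\[
\nu=\frac2\pi\,\frac{\lambda}{\sqrt{1-\lambda^2}}\,d\lambda\,d\psi\qquad(0\le\lambda<1),
\]
which is invariant under shifts of $\psi$. In the coordinates $(v_1,v_2)=(\lambda\cos\psi,\lambda\sin\psi)$ its density is $\frac2\pi(1-v_1^2-v_2^2)^{-1/2}$. Integrating this over $0\le v_2<\sqrt{1-v_1^2}$ gives $1$, and likewise with the coordinates exchanged. This is Archimedes' theorem, in the following form:
\begin{itemize}
\item[(i)] on $0\le\psi\le\pi/2$, the image of $\nu$ under $\lambda\cos\psi$ is Lebesgue measure on $[0,1]$;
\item[(ii)] on $|\psi|\le\pi/2$, the image of $\nu$ under $\lambda\sin\psi$ is Lebesgue measure on $[-1,1]$.
\end{itemize}

Take $(\lambda,\varphi)$ according to $\nu$ restricted to $-\alpha/2\le\varphi<\alpha/2$, and set
\[
u_k=\lambda\Lambda\sin\big(\varphi+(k-\tfrac12)\alpha\big),\qquad k=0,\dots,d .
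\]
Give the $k$th hop the angle $\psi=\varphi+(k-1)\alpha$. Its start is $\lambda\Lambda\sin(\psi-\alpha/2)$, and its position is $2\lambda\Lambda\sin(\alpha/2)\cos\psi=\lambda\cos\psi$. For $k=1,\dots,d$, the ranges of $\psi$ partition $[-\alpha/2,\pi/2)$. All positions are thus nonnegative. Also $u_0\le0\le u_1$, so $u$ is an itinerary.

By (i), the positions of the hops with $\psi\ge0$ give Lebesgue measure on $[0,1]$. By (ii), their starts have density at most $1/\Lambda$. These starts are at least $-\Lambda\sin(\alpha/2)=-1/2$.

The other hops are the first hops with $\varphi<0$, and they have total mass $\alpha/\pi$. For these we redefine $u_0=u_1-V$, where $V$ is independent and uniform on $[1,1+\alpha/\pi]$. No other hop is affected, and P.1 now holds with $A=1+\alpha/\pi$. On these itineraries $u_1$ lies in $[0,1/2]$ and has density at most $1/\Lambda$, by (ii). So the new starts also have density at most $1/\Lambda$, and they are at most $-1/2$. This proves P.2.

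Now let $d=2$, so that $\sigma^2+\sigma=1$. We use three families of itineraries, with $v$ uniform on $[0,1]$ in each:
\[
\begin{array}{c|ccc}
\text{mass}&u_0&u_1&u_2\\ \hline
\sigma^3&-\sigma^2v&\sigma(1-v)&u_1+\sigma^2v\\
\sigma^4&-\sigma^2-\sigma^3v&\sigma(1-v)&u_1+\sigma^2v\\
\sigma^3&-\sigma-\sigma^2v&0&\text{none}
\end{array}
\]
The second hops have total mass $\sigma^2$, and their positions have density $1$ on $[0,\sigma^2]$. The first hops of the three families have positions $\sigma-\sigma^3v$, $1-\sigma^2v$ and $\sigma+\sigma^2v$. These have density $1$ on $[\sigma^2,\sigma]$, density $\sigma^2$ on $[\sigma,1]$ and density $\sigma$ on $[\sigma,1]$, respectively. So P.1 holds with $A=1$.

The starts of the first hops have density $\sigma$ on $[-\sigma^2,0]$, $[-\sigma,-\sigma^2]$ and $[-1,-\sigma]$, respectively. The starts of the second hops have density $\sigma$ on $[0,\sigma]$. So P.2 holds.
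\end{IEEEproof}

\subsection{Rounding the pattern}

\begin{fact}
\label{f:round}
For every rational $\sigma'>\sigma$ there are positive integers $J$ and $C$, and a finite set of integer itineraries $U$ with positive integer multiplicities $m_U$, such that the following hold when hops are counted with multiplicity.
\begin{description}
\item[R.1] All positions lie in $\{0,\dots,J\}$, and each of these values is the position of exactly $C$ hops.
\item[R.2] Each integer is the start of at most $\sigma'C$ hops.
\item[R.3] Some itinerary has $U_1\ge1$.
\end{description}
\end{fact}

\begin{IEEEproof}
Choose $J$ with $\sigma+1/(2J)\le\sigma'$. Multiplying both the times and the measure of a $\sigma$-pattern by $J/A$, we may assume that $A=J$. Put $U_k=\lfloor u_k+\xi\rfloor$, with a single independent $\xi$ uniform on $[0,1)$. Then $U$ is an itinerary. For fixed $u$ and any integer $j$,
\[
\Pr[U_k=j]=(1-|u_k-j|)^+,\qquad
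\Pr[U_k-U_{k-1}=j]=(1-|u_k-u_{k-1}-j|)^+ .
\]
By P.2, each start now has mass at most $\sigma$. By P.1, each of the positions $1,\dots,J-1$ has mass $1$, the positions $0$ and $J$ have mass $1/2$ each, and other positions have mass $0$.

Add the itineraries $(i-J,i,i)$, for $i=1,\dots,J$, each with mass $1/(2J)$. This raises the masses of the positions $0$ and $J$ to $1$, adds at most $1/(2J)$ to each start, and ensures R.3.

Only finitely many itineraries have positive mass. Their masses form a positive solution of a finite rational system of linear equations (each position has mass $1$) and inequalities (each start has mass at most $\sigma'$). Such a system also has a positive rational solution. Multiplying it by a common denominator $C$ gives the $m_U$.
\end{IEEEproof}

\subsection{Realizing the pattern in a wireless network}

Since $r>\gamma\sigma$, we can choose a rational $\sigma'>\sigma$, a number $\theta\in(0,1)$ and a prime $P>d$ such that
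\begin{equation}
\label{eq:slack}
r(1-\theta)\Big(1-\frac1{P-1}\Big)\ge\gamma\sigma' .
\end{equation}
Apply Fact~\ref{f:round}, and put $N=(d+1)J+1$ and $F=(P-1)C$. By R.1, all entries of the itineraries lie in $[-J,dJ]$, so they are determined by their residues modulo $N$.

\paragraph{Network topology}
The network is the complete graph on $\mathbb Z_N\times\mathbb Z_P$ together with one more node, the \emph{sink}, which is adjacent to all the others.

\paragraph{Traffic description}
After slot $1$, time is divided into \emph{phases} $1,2,\dots$. Phase $s$ consists of $s+d$ \emph{frames} of $F$ slots each. In each frame $a=1,\dots,s$ of phase $s$, and for every $U$, every $q\in\mathbb Z_P$ and every $g\in\mathbb Z_P\setminus\{0\}$, the adversary injects $m_U$ \emph{regular} packets of size $\gamma$ with the path
\[
(s+U_0,\,q),\ (s+U_1,\,q+g),\ \dots,\ (s+U_h,\,q+hg).
\]
This path is simple because $P$ is a prime larger than $d$. Such a packet is \emph{due} to make its $k$th hop in frame $a+k$ of phase $s+U_k$. This frame exists, and it comes strictly after the frame of the previous hop or of the injection.

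We say that node $(c,q)$ is \emph{on duty} in phase $\ell$ if $(\ell-c)\bmod N\in\{0,\dots,J\}$.

\begin{fact}
\label{f:count}
If all hops are made when due, then every node $(c,q)$ has the following properties.
\begin{itemize}
\item[(a)] It holds regular packets only while on duty.
\item[(b)] In each frame it is due to send at most $F$ packets, and at most $C$ over any one link. In a phase in which it is on duty, it is due to send exactly $F$ packets in all but at most $d(J+2)$ frames.
\item[(c)] Of the regular packets injected in any one frame, it has to send at most $\sigma'F$.
\end{itemize}
\end{fact}

\begin{IEEEproof}
A packet stays at its $k$th node within the phases $s+U_{k-1},\dots,s+U_k$; for $k=1$ this uses $U_0\le0$. By R.1 that node is on duty throughout, which proves (a).

For (b), consider frame $a$ of phase $\ell$, and let $j=(\ell-c)\bmod N$. A hop that is due at the node in this frame must have position $j$. Given such a hop $(U,k)$ and a value of $g$, the injection phase $\ell-U_k$, the injection frame $a-k$ and the initial coordinate $q-(k-1)g$ are determined. There are $m_U$ such packets if $1\le a-k\le\ell-U_k$, and none otherwise. All of them go to $(c+j,q+g)$. By R.1, each of the $P-1$ values of $g$ therefore contributes at most $C$ packets. It contributes exactly $C$ if $j\le J$ and $d<a\le\ell-dJ$. This proves (b).

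For (c), a packet injected in phase $s$ makes its $k$th hop from the node only if $U_{k-1}\equiv c-s\pmod N$. This determines the start $U_{k-1}$. By R.2, each value of $g$ contributes at most $\sigma'C$ packets per frame.
\end{IEEEproof}

\paragraph{Scheduling and channel conditions}
In each frame, each node assigns its due packets to distinct slots, which is possible by (b). For every unassigned slot of a node on duty, the adversary injects a \emph{filler} packet of size $\gamma$ at that node in the preceding slot. The path of the filler is the link to the sink, and the node sends it in the unassigned slot.

A node on duty now sends one packet in every slot, and by (a) a node off duty has nothing to send. So (W) holds. The timetable is fixed in advance and needs no knowledge of the rates. It extends to a work-conserving policy for arbitrary packet traffic: send the prescribed packet if there is one and it is present, and otherwise send any packet held.

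In each slot, the adversary sets $r_{ij}(t)=\gamma$ if $i$ is scheduled to send to $j$, and $r_{ij}(t)=1$ otherwise. Thus every transmission uses the full rate of its link.

\paragraph{Admissibility}
Fix a node $i$ other than the sink, and a frame. Let $n_{ij}$ be the number of regular packets injected in this frame that use the link from $i$ to $j$. Throughout the frame, set
\[
x_{ij}(t)=(1-\theta)\frac{n_{ij}}{\sigma'F}
\]
for every $j$ other than the sink, and give the remaining share to the link to the sink. By (c), that share is at least $\theta$. The shares in slot $1$ and those of the sink are arbitrary.

By (b), a link between two nodes other than the sink has rate $1$ in at least $F-C$ slots of the frame. So by~\eqref{eq:slack},
\[
r\sum_{t\in\text{frame}}r_{ij}(t)x_{ij}(t)\ge r(F-C)(1-\theta)\frac{n_{ij}}{\sigma'F}\ge\gamma n_{ij}.
\]
An interval contains at most two incomplete frames. Hence~\eqref{eq:adm} holds for these links when $b\ge2\gamma\sigma'F$.

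By (b), at most $d(J+2)F+1$ fillers are injected at a node during any phase. For the link to the sink, the rate term of~\eqref{eq:adm} over phase $\ell$ is at least $r\gamma\theta(\ell+d)F$. This covers the fillers of every sufficiently late phase. A constant $b$ covers the fillers of slot $1$, of the finitely many earlier phases, and of the at most two incomplete phases of an interval. So the adversary is a $(b,r)$-adversary for some finite $b$.

\paragraph{Instability}
Take an itinerary with $U_1\ge1$, as in R.3. Packets with this itinerary are injected in each of the first $s$ frames of phase $s$, and all of them are still at their sources when the phase ends. Backlog and latency are therefore unbounded. This completes the proof of Theorem~\ref{th:unstable}.

\subsection{The wireline case}

In the standard wireline model~\cite{BKRSW,AAFLLK}, each directed link forwards one packet per slot whenever its queue is nonempty. At most $rt+b$ of the packets injected in any $t$ consecutive slots use a given link. Thus (A) and (W) hold with links in place of nodes. Theorems~\ref{th:main} and~\ref{th:two} follow with $\gamma=\Delta=1$, and with $n$ the number of links.

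Theorem~\ref{th:unstable} also carries over, with $\gamma=1$. Apply Fact~\ref{f:round} with a rational $\sigma'\in(\sigma,r)$. Take the vertex set $\mathbb Z_{d+1}\times\mathbb Z_N$, with a link of \emph{type} $c$ from $(i,v)$ to $(i+1,v+c)$ for all $i$, $v$ and $c\in\mathbb Z_N$. Use frames of $F=C$ slots. In each of the first $s$ frames of phase $s$, and for each $U$, inject $m_U$ packets at every vertex, along the path with link types $s+U_0,\dots,s+U_{h-1}$. These paths are simple, since their first coordinates are distinct. Hops are due in the same frames as before.

For fixed $s$, $U$ and $k$, each link of type $s+U_{k-1}$ is the $k$th link for exactly one initial vertex. So Fact~\ref{f:count} holds with a link of type $c$ in place of node $(c,q)$, by the same count without the parameter $g$. Unassigned slots on duty are filled with one-link packets. Regular packets load each link by at most $\sigma'F$ per frame, and the slack $r-\sigma'$ pays for the fillers in all late phases. Admissibility and instability follow as before.

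\subsection{Analysis of the critical rate}

Theorems~\ref{th:main}--\ref{th:unstable} give $r^*(2,\gamma)=\gamma(\sqrt5-1)/2$ and, for $d\ge3$,
\[
\frac{\gamma}{\Lambda+1}\le r^*(d,\gamma)\le\frac\gamma\Lambda .
\]
Since $\Lambda=(2d-1)/\pi+O(1/d)$, we conclude that
\[
r^*(d,\gamma)=\frac{\gamma\pi}{2d}+O\Big(\frac\gamma{d^2}\Big).
\]
For $d\ge3$ we have $\Lambda<(2d-1)/3$, because $\sin x>3x/\pi$ on $(0,\pi/6)$. So our guarantee exceeds $\gamma/d$ for every $d\ge2$, and it exceeds $\gamma/(d-1)$ for every $d\ge5$. For example, with $\gamma=1$ and $d=100$, the critical rate lies between $0.0155$ and $0.0158$, whereas the earlier guarantee was $0.01$.

\section{Future work}

The exact critical rate for $d\ge3$ remains open. We also do not know whether the powers of $n$ in our latency bounds are optimal. By~\cite{CL,BBCCL}, some dependence on the network is unavoidable at unit link rates once $r>1/(d-1)$.

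\begin{thebibliography}{99}

\bibitem{AAFLLK} M.~Andrews, B.~Awerbuch, A.~Fern\'andez, T.~Leighton, Z.~Liu and J.~Kleinberg, ``Universal-stability results and performance bounds for greedy contention-resolution protocols,'' \emph{J. ACM}, vol.~48, no.~1, 2001.

\bibitem{AZ} M.~Andrews and L.~Zhang, ``Routing and scheduling in multihop wireless networks with time-varying channels,'' \emph{ACM Trans. Algorithms}, vol.~3, no.~3, 2007.

\bibitem{BBCCL} J.~C.~R.~Bennett, K.~Benson, A.~Charny, W.~F.~Courtney and J.-Y.~Le~Boudec, ``Delay jitter bounds and packet scale rate guarantee for expedited forwarding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~10, no.~4, 2002.

\bibitem{BKRSW} A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan and D.~P.~Williamson, ``Adversarial queuing theory,'' \emph{J. ACM}, vol.~48, no.~1, 2001.

\bibitem{Bou} A.~Bouillard, ``Stability and performance guarantees in networks with cyclic dependencies,'' arXiv:1810.02623, 2018.

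\bibitem{CL} A.~Charny and J.-Y.~Le~Boudec, ``Delay bounds in a network with aggregate scheduling,'' in \emph{Proc. QofIS}, 2000.

\bibitem{CGJK} V.~Cholvi, P.~Garncarek, T.~Jurdzinski and D.~R.~Kowalski, ``Optimal packet-oblivious stable routing in multi-hop wireless networks,'' arXiv:1909.12379, 2019.

\bibitem{CK} V.~Cholvi and D.~R.~Kowalski, ``Bounds on stability and latency in wireless communication,'' arXiv:1006.1345, 2010.

\bibitem{ECF} J.~Echag\"ue, V.~Cholvi and A.~Fern\'andez, ``Universal stability results for low rate adversaries in packet switched networks,'' \emph{IEEE Commun. Lett.}, vol.~7, no.~12, 2003.

\bibitem{FTT} K.~Fan, O.~Taussky and J.~Todd, ``Discrete analogs of inequalities of Wirtinger,'' \emph{Monatsh. Math.}, vol.~59, 1955.

\bibitem{KMS} D.~Koukopoulos, M.~Mavronicolas and P.~Spirakis, ``Performance and stability bounds for dynamic networks,'' \emph{J. Parallel Distrib. Comput.}, vol.~67, 2007.

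\bibitem{LJA} S.~Lim, K.~Jung and M.~Andrews, ``Stability of the Max-Weight protocol in adversarial wireless networks,'' arXiv:1201.3066, 2012.

\bibitem{LPR} Z.~Lotker, B.~Patt-Shamir and A.~Ros\'en, ``New stability results for adversarial queuing,'' \emph{SIAM J. Comput.}, vol.~33, no.~2, 2004.

\bibitem{PW} M.~D.~Perlman and J.~A.~Wellner, ``Squaring the circle and cubing the sphere: circular and spherical copulas,'' \emph{Symmetry}, vol.~3, 2011.

\end{thebibliography}

\end{document}
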